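\documentclass{llncs}
\usepackage{amsmath}
\begin{document}
\mainmatter
\newcommand{\pn}{\mathrm{Min}}
\newcommand{\px}{\mathrm{Max}}
\newcommand{\Val}{\mathrm{Val}}
\title{Strongly Solving Simple Recursive Games\\ with an Almost-Linear
Number of Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strongly Solving Simple Recursive Games}
\institute{}
\maketitle

\begin{abstract}
Andersson, Hansen, Miltersen and S\o{}rensen asked whether a subgame
perfect equilibrium of a simple recursive game with $m$ arcs and $n$
terminals can be found with $O(m)$ comparisons of payoffs. We show that
$O(m\log^* n)$ comparisons always suffice, and that $O(m)$ suffice when
$m\ge n\log^{(k)}n$ for a fixed $k$. These bounds are attained by a
deterministic algorithm with exponential running time and, in
expectation, by a Las Vegas algorithm with polynomial expected running
time. In the same sense, single-source bottleneck paths in a digraph
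with $m$ arcs can be found with $O(m\log^* m)$ comparisons. Whether
$O(m)$ comparisons suffice for all games remains open.
\end{abstract}

\section{Introduction}
\label{intro}
Backwards induction finds the value of every position of an acyclic
two-player zero-sum game with at most one comparison per arc. The graph
prescribes the order in which the positions are to be treated. When the
graph has cycles, there is no such order, and the standard remedy is to
take one from the payoffs: sort them, and work backwards from the
extreme ones. Dijkstra's algorithm treats bottleneck paths in the same
way. In a sparse game, sorting costs a logarithmic factor more than
backwards induction. This paper shows that, as far as comparisons are
concerned, almost all of this factor can be avoided.

\subsection{Simple Recursive Games}
In a \emph{simple recursive game} \cite{AHMS}, players Max and Min move
a token along the arcs of a digraph. The owner of the current vertex
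selects the move. If the token reaches a \emph{terminal}, Max receives
from Min the real payoff written there, and if it never does, he
receives $0$. These are the \emph{deterministic graphical games} of
Washburn \cite{Washburn}.

Each vertex $v$ has a value $\Val(v)$. A \emph{strong solution}, or
subgame perfect equilibrium, consists of all the values together with
one positional strategy for each player that guarantees the value from
every vertex. A \emph{weak solution} is only required to do this for one
given starting vertex. Throughout, $m$ is the number of arcs and $n$ the
number of terminals. Terminals with no incoming arc are dropped, so
$m\ge n$.

\subsection{The Comparison Problem}
A \emph{comparison-based} algorithm is given the graph, but learns about
the payoffs only by comparing them with each other and with $0$. It
reports a nonzero value by naming a terminal with that payoff.

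Andersson, Hansen, Miltersen and S\o{}rensen \cite{AHMS} found weak
solutions in almost-linear time, by a technique related to that of Gabow
and Tarjan \cite{GT} for the bottleneck path between two given vertices.
They also presented Paterson's observation that a weak solution needs
only $O(n)$ comparisons. A linear-time algorithm for weak solutions was
later announced by Chechik \emph{et al.}\ \cite{CKTZZ}, but Gorbachev
\cite{Gorbachev} has given a counterexample to it.

For strong solutions, the algorithm of \cite{AHMS} sorts the payoffs and
thus uses $O(n\log n)$ comparisons. This is optimal as a function of
$n$, because a game can simulate a sorting network. Those games have
$\Theta(n\log n)$ arcs, however, which led to the following question.
\vspace{1em}

\noindent
{\bf Problem \cite{AHMS}.} \emph{Do $O(m)$ comparisons suffice to find a
strong solution?}
\vspace{1em}

\noindent
We know of no published improvement on sorting for general sparse games.
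The closest result concerns the special case of single-source bottleneck
paths in digraphs, which Duan, Lyu, Wu and Xie \cite{DLWX} solve with
$O(m\sqrt{\log m})$ expected time and comparisons.

\subsection{Our Results}
Logarithms are binary, $\log^{(k)}$ is the $k$ times iterated logarithm,
and
\[
\beta(m,n)=\min\{k\ge 1:\log^{(k)}n\le m/n\}\ \le\ 1+\log^* n\,.
\]

\subsubsection*{An Almost-Linear Number of Comparisons.}
We give a deterministic algorithm that strongly solves every simple
recursive game with $O(m\,\beta(m,n))$ comparisons
(Theorem~\ref{thm:main}). It takes exponential time to decide which
comparisons to make. A Las Vegas variant has the same expected number of
comparisons and runs in expected polynomial time.

This answers the question above affirmatively whenever
$m\ge n\log^{(k)}n$ for a fixed $k$. For $m=O(n)$ it lowers the bound
from $O(n\log n)$ to $O(n\log^* n)$, and so falls short of a complete
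answer by a factor $\log^* n$. Neither algorithm improves on the
\emph{running time} of sorting.

\subsubsection*{Long Cycles and Bottleneck Paths.}
For fixed $k$, games with no directed cycle shorter than $\log^{(k)}m$
need only $O(m)$ comparisons, however sparse they are
(Corollary~\ref{cor:girth}). Single-source bottleneck paths in digraphs
need only $O(m\log^* m)$ comparisons (Corollary~\ref{cor:ssbp}). Both
statements hold for each of the two kinds of algorithm.

\subsubsection*{Method.}
The main step reduces a bounded-degree game with $N$ vertices to
disjoint games with fewer than $\log N$ vertices each, using $O(N)$
comparisons. We keep an interval around every value. We show that the
game can be taken apart unless, in some connected set of at least
$\log N$ vertices, half of the intervals share a point. As long as there
is such a set, we narrow the intervals of the terminals responsible for
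it. Reading the run backwards, we construct a description of $O(N)$ bits
that predicts the outcomes of a constant fraction of these steps, up to
$O(N)$ exceptions. The comparisons are chosen so that no description of
that length can predict more than $O(N)$ outcomes. Hence the run is
short.

Several ingredients are borrowed. Cutting an instance at thresholds and
recursing on connected components is the scheme of \cite{DLWX}. The
terminal we hold responsible for an interval is the
\emph{representative leaf} that Kaufmann and Koolen \cite{KK} use in
game trees. Searching a sorted list at the median of a family of
hypotheses is due to Fredman \cite{Fredman}, and our weights are updated
as for the \emph{sleeping experts} of Blum \cite{Blum} and Freund
\emph{et al.}\ \cite{FSSW}.

\section{Preliminaries}
\label{prelim}
\begin{definition}
A \emph{simple recursive game (SRG)} consists of a finite digraph, a
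partition of its vertices into $V_{\px}$, $V_{\pn}$ and $T$, and payoffs
$p:T\to\mathbf{R}$. The terminals $T$ are exactly the vertices with no
outgoing arc. Infinite play has payoff $0$.\qed
\end{definition}
The words \emph{adjacent}, \emph{connected} and \emph{component} always
refer to the underlying undirected graph. We use the following facts
from \cite[Section 2]{AHMS}. All the algorithms in them are
comparison-based.
\begin{proposition}[\cite{AHMS}]
\label{prop:known}
Every SRG has a strong solution. Moreover:
\begin{enumerate}
\item[(a)] If the order and the signs of the payoffs are known, a strong
solution can be found in linear time with no comparisons.
\item[(b)] The signs of all values can be found in linear time. Deleting
arcs between vertices of different values changes no value.
\item[(c)] Given all the values, a strong solution can be found in
linear time.\qed
\end{enumerate}
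\end{proposition}
By (c), it is enough to compute the values. By (a), a game with $n$
terminals can be solved with $O(n\log n)$ comparisons, and we call this
\emph{solving by sorting}.

\begin{definition}
An SRG is \emph{normal} if all its values are positive and every vertex
has at most two outgoing and two incoming arcs. A \emph{split} of a
normal game is a partition of its vertices such that adjacent vertices
in different parts have different values. A part is \emph{solved} if the
values of its vertices are known.\qed
\end{definition}

\begin{lemma}
\label{lem:basic}
Let $G$ be a normal game. Every value in $G$ is a payoff, and the
following hold.
\begin{enumerate}
\item[(a)] The game stays normal under any other choice of positive
payoffs, and its values are nondecreasing functions of the payoffs.
\item[(b)] If $f$ is positive and nondecreasing on the set of payoffs,
replacing $p$ by $f\circ p$ replaces $\Val$ by $f\circ\Val$.
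\item[(c)] Turning some vertices into terminals, with their values as
payoffs, changes no value.
\item[(d)] Each part of a split induces a normal game with the same
values as in $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma$ and $\tau$ be the strategies of Max and Min in a strong
solution. Along a play that follows $\sigma$, the value never decreases,
and the play is finite because its payoff is positive. Along a play that
follows $\tau$, the value never increases. Hence the arcs selected by
$\sigma$ and $\tau$ join vertices of equal value, and every value is a
payoff.

That $\sigma$ forces termination does not depend on the payoffs. This
gives the first claim of (a), and the second is clear. In (b)--(d), the
strategies $\sigma$ and $\tau$ remain available. A play from $v$ that
follows $\sigma$ ends at a vertex whose value in $G$ is at least
$\Val(v)$. A play that follows $\tau$ either pays $0$ or ends at a
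vertex whose value in $G$ is at most $\Val(v)$. So the two strategies
guarantee the claimed values.
\qed\end{proof}

\begin{remark}
\label{rem:normal}
With $O(m)$ comparisons, an SRG reduces to at most two normal games with
$O(m)$ vertices and at most $n$ terminals. First separate the vertices
of positive, zero and negative value by Proposition~\ref{prop:known}(b).
In the negative part, exchange the players and negate the payoffs. Then
replace the arcs leaving each vertex by a binary tree of vertices with
the same owner, and the arcs entering it by a binary tree of vertices
with one outgoing arc each. This preserves the values and does not
decrease the length of a shortest directed cycle. By
Lemma~\ref{lem:basic}(b), we may also take the input payoffs to be
distinct, breaking ties by a fixed order of the terminals.
\end{remark}

The next lemma is standard; for partitions as in (b), see
\cite{Frederickson,DLWX}.
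\begin{lemma}
\label{lem:conn}
Consider a graph with $N$ vertices and maximum degree at most $4$.
\begin{enumerate}
\item[(a)] It has at most $16^kN$ connected sets of $k$ vertices.
\item[(b)] For every integer $s\ge1$, a connected set of at least $s$
vertices can be partitioned into connected sets of sizes between $s$ and
$4s$.
\end{enumerate}
\end{lemma}
\begin{proof}
A connected set of $k$ vertices is the vertex set of a walk of $2(k-1)$
steps, which gives (a). For (b), it suffices to show that a spanning
tree with more than $4s$ vertices has an edge with at least $s$ vertices
on each side. If it has none, direct every edge away from its side with
fewer than $s$ vertices. Some vertex has all its edges directed towards
it, so the tree has at most $1+4(s-1)$ vertices, a contradiction.
\qed\end{proof}

\section{Splitting a Game}
\label{splitting}
In this section, $G$ is a normal game with $N\ge16$ vertices and at
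least two terminals, and $s=\lceil\log N\rceil$. Normal games that are
smaller, or have one terminal, are solved with $O(1)$ comparisons. Our
aim is a split whose unsolved parts have fewer than $s$ vertices.

We maintain a sorted list of terminals, called \emph{pivots}, and for
every terminal $t$ two pivot payoffs $\ell(t)$ and $u(t)$ with
$\ell(t)\le p(t)\le u(t)$. For an arbitrary vertex $v$, let $\ell(v)$
and $u(v)$ be its values when the payoffs are replaced by $\ell$ and by
$u$. These are pivot payoffs, they can be computed without comparisons,
and $\ell(v)\le\Val(v)\le u(v)$. Put
\[
I(v)=[\ell(v),u(v))\,.
\]
This interval is half-open, and empty if $\ell(v)=u(v)$. By
Lemma~\ref{lem:basic}(a), tightening the bounds of a terminal can only
shrink the intervals.

\begin{definition}
A vertex $v$ is \emph{undecided at $\theta$} if $\theta\in I(v)$. A
\emph{crowd} is a pair $(W,\theta)$, where $W$ is a connected set of at
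least $s$ vertices, $\theta$ is a pivot payoff, and at least half of the
vertices of $W$ are undecided at $\theta$.\qed
\end{definition}

\subsection{When There Is No Crowd}
\label{sweep}
Suppose that there is no crowd, and let $\theta_1<\dots<\theta_q$ be the
pivot payoffs. We sweep through them, removing vertices as we assign
them to parts. Adjacency, values and bounds always refer to the whole of
$G$.

\paragraph{Algorithm.}
For $i=1,\dots,q$, let $P_i$ be the set of vertices $v$ that have not
been removed and satisfy $\ell(v)\le\theta_i$. Do the following for each
component $C$ of $P_i$ with at least $s$ vertices and, if $i=q$, for the
smaller components too.
\begin{enumerate}
\item Compare the payoff of every terminal in $C$ with $\theta_i$.
\item \label{classify} Determine the sets $C_<$, $C_=$ and $C_>$ of
vertices of $C$ whose values are less than, equal to and greater than
$\theta_i$.
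\item Output as parts the set $C_=$, if it is nonempty, and the
components of $C_<$. Remove their vertices.
\end{enumerate}

\paragraph{Analysis.}
Step~\ref{classify} needs no comparisons. Indeed, a vertex outside $C$
that is adjacent to $C$ is not in $P_i$. Either it was removed in an
earlier stage, and its value is less than $\theta_i$, or its lower bound
exceeds $\theta_i$. Regard these vertices as terminals, by
Lemma~\ref{lem:basic}(c). We then know the relation to $\theta_i$ of
every payoff reachable from $C$. Lemma~\ref{lem:basic}(b), with a
function $f$ taking three values, gives the relation to $\theta_i$ of
every value in $C$.

A vertex removed in stage $i$ has value at most $\theta_i$, and its
neighbors that survive the stage have values greater than $\theta_i$. If
two adjacent vertices are removed in the same stage and put in different
parts, one lies in $C_<$ and the other in $C_=$. No vertex survives
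stage $q$. Thus the output is a split, and its parts $C_=$ are solved.

Every $v\in C_>$ satisfies $\ell(v)\le\theta_i<\Val(v)\le u(v)$, and so
is undecided at $\theta_i$. As there is no crowd, this has two
consequences.

First, $C_>$ is less than half of $C$ (for $i=q$ it is empty). The
comparisons made for $C$ therefore number at most twice the vertices
removed from it.

Second, the components of $C_>$ have fewer than $s$ vertices. Hence, for
every $i$, all components of what remains of $P_i$ after stage $i$ have
fewer than $s$ vertices. Now $C_<$ is empty in stage $1$. In a stage
$i>1$, each $v\in C_<$ has $\ell(v)\le\theta_{i-1}$, so $C_<$ is
contained in what remained of $P_{i-1}$. Its components are therefore
small as well. We have proved the following.

\begin{lemma}
\label{lem:sweep}
If there is no crowd, then $2N$ comparisons suffice to find a split in
which every part either has fewer than $s$ vertices or consists of
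vertices with one common, known value.\qed
\end{lemma}

\subsection{Removing the Crowds}
\label{crowds}
The uncertainty at a vertex can always be traced to a single terminal.
For trees, this observation is in \cite{KK}.
\begin{lemma}
\label{lem:witness}
For every vertex $v$ we can find, without comparisons, a path
$v=v_0,v_1,\dots,v_k$ ending at a terminal, such that
$I(v_0)\subseteq I(v_1)\subseteq\dots\subseteq I(v_k)$.
\end{lemma}
\begin{proof}
Let Max follow a strong solution for the payoffs $u$, and let Min follow
a strong solution for the payoffs $\ell$. As in the proof of
Lemma~\ref{lem:basic}, the play from $v$ is finite, $u$ never decreases
along it, and $\ell$ never increases.
\qed\end{proof}
We call this the \emph{witness path} of $v$, and $v_k$ the
\emph{witness} of $v$. A \emph{probe} of a terminal $t$ with nonempty
interval is an operation that makes at most two comparisons, tightens
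the bounds of $t$, and leaves those of the other terminals unchanged. It
may add $t$ to the pivots. We specify the probes in
Section~\ref{probing}.

\paragraph{Algorithm.}
Give every terminal an account, initially $0$. While there is a crowd
$(W,\theta)$, perform the following \emph{round}.
\begin{enumerate}
\item Let $D$ be the set of vertices of $W$ that are undecided at
$\theta$.
\item For each $v\in D$, pay $1/|D|$ into the account of the witness of
$v$.
\item Probe every terminal whose account is at least $1$, and subtract
$1$ from that account.
\end{enumerate}

\paragraph{Analysis.}
A round pays out $1$ in total. So all accounts are below $1$ after each
round, and $R$ rounds make at most $R$ probes. A probed terminal is a
witness in the current round, so its interval contains $\theta$ and is
nonempty.

The crowds and witness paths of different rounds may overlap heavily,
and their total size may be far more than $N$. The following lemma
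extracts from them a structure of linear size that accounts for about
half of the work.

\begin{definition}
A \emph{grouping} consists of connected sets $U_1,\dots,U_M$, each of at
least $s$ vertices and with $\sum_i|U_i|\le4N$, together with a partial
map $g:T\to\{1,\dots,M\}$ such that $t\in U_{g(t)}$ whenever $g(t)$ is
defined. Given also numbers $\mu_1,\dots,\mu_M$, a probe of $t$ is
\emph{covered} if $g(t)$ is defined and $\mu_{g(t)}\in I(t)$ just before
the probe.\qed
\end{definition}
The sets $U_i$ need not be disjoint. Note that $M\le4N/s\le N$.

\begin{lemma}
\label{lem:marking}
Suppose that the algorithm performs at least $R$ rounds. Then there are
a grouping and numbers $\mu_1,\dots,\mu_M$, each the threshold $\theta$
of one of the first $R$ rounds, such that at least $R/2-N$ probes in
these rounds are covered.
\end{lemma}
\begin{proof}
Let $(W_r,\theta^{(r)})$ be the crowd of round $r$, let $D_r$ be its set
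of undecided vertices, and let $I_r(v)$ be the interval of $v$ at the
start of the round. Then $I_1(v)\supseteq I_2(v)\supseteq\cdots$ for
every $v$.

We go through the rounds backwards and \emph{mark} vertices $v$ with
indices $g(v)$. Initially no vertex is marked, and a mark is never
changed. For $r=R,R-1,\dots,1$ we take two steps.
\begin{enumerate}
\item[(i)] If fewer than half of the vertices of $D_r$ are marked, take
a new index $i$, set $U_i=W_r$ and $\mu_i=\theta^{(r)}$, and mark all
unmarked vertices of $D_r$ with $i$.
\item[(ii)] For each vertex of $D_r$ that is now marked, walk along its
witness path of round $r$. On moving from a vertex marked $i$ to an
unmarked vertex, mark the latter with $i$ and add it to $U_i$.
\end{enumerate}
Each $U_i$ is connected, has at least $s$ vertices, and contains all
vertices marked $i$. When step (i) creates a set, it marks more than
$|D_r|/2\ge|W_r|/4$ vertices. Step (ii) marks every vertex that it adds.
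Hence $\sum_i|U_i|\le4N$, and restricting $g$ to the terminals gives a
grouping.

We claim that after round $r$ has been treated, every vertex marked so
far satisfies
\begin{equation}
\label{eq:valid}
\mu_{g(v)}\in I_r(v)\,.
\end{equation}
For previously marked vertices this follows by induction, as
$I_r(v)\supseteq I_{r+1}(v)$. For those marked in step (i) it holds by
the definition of $D_r$. Step (ii) preserves it by
Lemma~\ref{lem:witness}.

With respect to the final marking, call round $r$ \emph{good} for a
terminal $t$ if $t$ is marked and $\mu_{g(t)}\in I_r(t)$. After round
$r$ has been treated, at least half of the vertices of $D_r$ have marked
witnesses. By (\ref{eq:valid}), round $r$ therefore pays at least $1/2$
to terminals for which it is good.

The good rounds for a fixed $t$ form an initial segment of $1,\dots,R$.
If $t$ receives $c_t$ during this segment, then it is probed
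$\lfloor c_t\rfloor$ times during it, and all these probes are covered.
Since $\sum_tc_t\ge R/2$, at least $R/2-N$ probes are covered.
\qed\end{proof}

\subsection{Probing}
\label{probing}
It remains to probe in such a way that no grouping covers more than
$O(N)$ probes. The grouping of Lemma~\ref{lem:marking} is known only in
hindsight, so we guard against all groupings at once.

\subsubsection{Deterministically.}
We assume distinct payoffs. The initial pivots are the terminals of
least and greatest payoff, which take $2N$ comparisons to find. A pivot
$t$ has $\ell(t)=u(t)=p(t)$. The other terminals start with the least
and greatest payoff as their bounds. A \emph{gap} is an interval $[a,b)$
between consecutive pivot payoffs. Every $I(t)$ is a union of gaps.

An \emph{expert} is a grouping together with an \emph{advice string} of
$6N$ bits. It has a weight, initially $1$. It also has tokens
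$1,\dots,M$, each lying in a gap, and initially all in the only gap.
When a new pivot divides a gap, each expert reads from its advice one
bit, followed by a number $j\ge0$ written as $j$ ones and a zero.
According to the bit, it moves either its $j$ lowest-numbered tokens in
the old gap to the lower new gap, or its $j$ highest-numbered tokens
there to the upper new gap. Its remaining tokens in the old gap go to
the other new gap. If the advice runs out or $j$ is too large, all these
tokens go to the lower gap.

\paragraph{Algorithm.}
To probe $t$, call an expert \emph{awake} if its map $g$ is defined at
$t$ and its token $g(t)$ lies in a gap contained in $I(t)$. Let $A$ be
the total weight of the awake experts.
\begin{enumerate}
\item Choose a gap $[a,b)\subseteq I(t)$ such that the awake experts
with token $g(t)$ in a lower gap weigh at most $A/2$, and so do those
with token $g(t)$ in a higher gap.
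\item Compare $p(t)$ with $a$ and $b$. If $a<p(t)<b$, make $t$ a pivot,
divide the gap, and stop.
\item Otherwise, set $u(t)=a$ if $p(t)<a$, and $\ell(t)=b$ if $p(t)>b$.
\item \label{update} Multiply the weight of each awake expert by $3/2$
if its token $g(t)$ still lies in $I(t)$, and by $1/2$ if it does not.
\end{enumerate}

\paragraph{Analysis.}
We first count the experts. There are at most $2^{4N}$ sequences of
sizes $|U_1|,\dots,|U_M|$. Given the sizes, Lemma~\ref{lem:conn}(a)
allows at most $16^{4N}N^M\le2^{20N}$ choices of the sets. Given the
sets, there are at most $2^{4N}$ maps $g$. Including the advice, there
are at most $2^{34N}$ experts.

In step~\ref{update}, the experts whose weights grow have total weight
$A'\le A/2$. The awake experts then weigh
\[
\tfrac32A'+\tfrac12(A-A')=A'+\tfrac12A\le A\,.
\]
So the total weight never increases, and no expert ever weighs more than
$2^{34N}$.

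Now suppose that $R$ rounds have been performed. Take the grouping and
the numbers given by Lemma~\ref{lem:marking}, indexed so that
$\mu_1\le\dots\le\mu_M$. They all lie in the initial gap. There is an
advice string that keeps every token $i$ in the gap containing $\mu_i$
throughout these rounds: at each division, it names the new gap that is
to receive fewer tokens, and their number $j$. This takes $j+2$ bits.
Whenever a token is counted in $j$, the number of tokens in its gap is
at least halved, so it is counted at most $\log M$ times. There are at
most $N$ divisions, and hence at most $2N+M\log M\le6N$ bits are needed.

The expert with this grouping and advice is awake exactly for the
covered probes. Let $K$ be their number. A covered probe of $t$ that is
not the last covered probe of $t$ leaves $\mu_{g(t)}$ in $I(t)$, and so
multiplies the expert's weight by $3/2$. The last one multiplies it by
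at least $1/2$. Therefore
\begin{equation}
(3/2)^K\,3^{-N}\le2^{34N}\,,
\end{equation}
which gives $K\le61N$. By Lemma~\ref{lem:marking},
$R\le2(K+N)\le124N$. Thus all crowds are gone after $O(N)$ comparisons,
and Lemma~\ref{lem:sweep} yields the following.

\begin{proposition}
\label{prop:det}
Given a normal game with $N$ vertices, a deterministic algorithm finds a
split whose unsolved parts have fewer than $\log N$ vertices each, using
$O(N)$ comparisons and $2^{O(N)}$ time.\qed
\end{proposition}

\subsubsection{In Polynomial Time.}
If the pivots are fixed in advance, no advice is needed, and an expert
can speak for a single small connected set. We obtain suitable pivots by
sampling. Let $h=\lceil2\log^2N\rceil$.

\paragraph{Algorithm.}
\begin{enumerate}
\item Draw $\lceil N/\log N\rceil$ terminals independently and
uniformly, and add the terminal of greatest payoff. These are the
pivots. Sort their payoffs into $\theta_1<\dots<\theta_q$.
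\item Let $\bar G$ be the game in which every payoff is rounded up to
the nearest pivot payoff. The rounding is not computed. Starting from
the bounds $\theta_1$ and $\theta_q$ for all terminals, remove the
crowds of $\bar G$ using the probes described below.
\item Split $\bar G$ by Lemma~\ref{lem:sweep}. If some part has more
than $h$ terminals, start again.
\item \label{finish} Solve every part with at least $h^2$ vertices by
sorting its original payoffs.
\end{enumerate}
An expert is now a pair $(U,\mu)$, where $U$ is a connected set of at
most $4s$ vertices and $\mu$ is a pivot payoff. Its initial weight is
$1$. It is awake for a probe of $t$ if $t\in U$ and $\mu\in I(t)$. The
probe chooses $\theta_j\in I(t)$ such that at most half of the awake
weight has $\mu<\theta_j$ and at most half has $\mu>\theta_j$. It sets
$u(t)=\theta_j$ if $p(t)\le\theta_j$, and $\ell(t)=\theta_{j+1}$
otherwise. It then multiplies the weight of each awake expert by $3/2$
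if $\mu$ is still in $I(t)$, and by $1/2$ if not.

\paragraph{Analysis.}
Step 1 uses $O(N)$ comparisons. Sections~\ref{sweep} and~\ref{crowds} do
not assume distinct payoffs, so they apply to $\bar G$. A rounded payoff
can be compared with $\theta_i$ by comparing the original one with
$\theta_i$ and, if $i>1$, with $\theta_{i-1}$.

By Lemma~\ref{lem:conn}(a), there are $2^{O(s)}=N^{O(1)}$ experts. As
before, their total weight never increases. An expert is halved at most
once for each terminal in its set, hence at most $4s$ times. It is
therefore awake for only $O(s)$ probes. By Lemma~\ref{lem:conn}(b), the
sets $U_i$ of any grouping can be cut into at most $4N/s$ connected
pieces in total, each of at most $4s$ vertices. Every covered probe
wakes an expert $(U,\mu_i)$ with $U$ a piece of $U_i$. So $O(N)$ probes
are covered, and by Lemma~\ref{lem:marking} there are $O(N)$ rounds.

Each round takes polynomial time. The weights have $O(N)$ bits, and by
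Lemma~\ref{lem:conn}(b), if there is a crowd then there is one with at
most $4s$ vertices, which we find by enumeration.

By Lemma~\ref{lem:basic}(b), vertices with different values in $\bar G$
have different values in $G$, so a split of $\bar G$ is a split of $G$.
A given run of $h$ terminals, consecutive in the order of the payoffs,
is missed by the sample with probability at most
$(1-h/N)^{N/\log N}\le N^{-2}$. Hence, with probability at least
$1-1/N$, no rounded payoff is shared by more than $h$ terminals, and
then no part has more than $h$ terminals. The expected number of
attempts is thus $O(1)$. Step~\ref{finish} spends $O(h\log h)$
comparisons on each part of at least $h^2$ vertices, which is $O(N)$ in
all.

The unsolved parts now have $O(\log^4N)$ vertices. Running the algorithm
once more on each of them leaves unsolved parts with
$O((\log\log N)^4)$ vertices. This is less than $\log N$ unless $N$ is
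below an absolute constant, in which case we solve the game by sorting.

\begin{proposition}
\label{prop:rand}
Given a normal game with $N$ vertices, a Las Vegas algorithm finds a
split whose unsolved parts have fewer than $\log N$ vertices each, using
$O(N)$ expected comparisons and polynomial expected time.\qed
\end{proposition}

\section{Strongly Solving Simple Recursive Games}
\subsection{All Games}
\paragraph{Algorithm.}
Let $k=\beta(m,n)$. If $k=1$, or $n$ is below a suitable constant, solve
the game by sorting. Otherwise, proceed as follows.
\begin{enumerate}
\item Pass to normal games by Remark~\ref{rem:normal}.
\item \label{iterate} Repeat $k$ times: split every current game by
Proposition~\ref{prop:det} or~\ref{prop:rand}, and replace it by the
games induced by its unsolved parts.
\item \label{last} Solve the remaining games by sorting.
\item Recover the strategies in the original game by
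Proposition~\ref{prop:known}(c).
\end{enumerate}

\paragraph{Analysis.}
The values found are correct by Lemma~\ref{lem:basic}(d). If $k=1$, then
$n\log n\le m$ and sorting is within the bound. Otherwise $m<n\log n$,
so the normal games have $N=O(m)$ vertices with $N\le2^n$ for large $n$.

The current games are disjoint, so each repetition in step~\ref{iterate}
uses $O(m)$ comparisons. After $k$ repetitions, any remaining game has
fewer than
\[
\log^{(k)}N\le\log^{(k-1)}n\le2^{m/n}
\]
vertices. Step~\ref{last} therefore costs $O(m/n)$ comparisons per
terminal, or $O(m)$ in all. This proves our main result.

\begin{theorem}
\label{thm:main}
An SRG with $m$ arcs and $n\le m$ terminals can be strongly solved
\begin{enumerate}
\item[(a)] by a deterministic algorithm with $O(m\,\beta(m,n))$
comparisons and $2^{O(m)}$ time;
\item[(b)] by a Las Vegas algorithm with $O(m\,\beta(m,n))$ expected
comparisons and polynomial expected time.\qed
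\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $k$ and $n\log^{(k)}n\le m\le n\log n$, the bound is $O(m)$,
and this is optimal. To see the latter, implement disjoint sorting
networks \cite{AKS} with $2^{\Theta(m/n)}$ inputs each as a game, as in
\cite{AHMS}. Solving it sorts every block, which takes $\Omega(m)$
comparisons.
\end{remark}

\subsection{Long Cycles and Bottleneck Paths}
Both corollaries below hold in the two senses of Theorem~\ref{thm:main}:
deterministically in exponential time, and in expectation for a Las
Vegas algorithm with polynomial expected time. The first shows that a
superlinear lower bound would have to use games with very short cycles.

\begin{corollary}
\label{cor:girth}
For every fixed $k$, an SRG with $m$ arcs and no directed cycle shorter
than $\log^{(k)}m$ can be strongly solved with $O(m)$ comparisons.
\end{corollary}
\begin{proof}
We may assume that $m$ is large, so that the normal games have
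$N\le2^m$ vertices. After $k+1$ repetitions of the splitting, every
unsolved part has fewer than $\log^{(k+1)}N\le\log^{(k)}m$ vertices. It
is therefore acyclic, and backwards induction solves it with at most one
comparison per vertex.
\qed\end{proof}

In a digraph with arc capacities, the capacity of a path is the least
capacity of its arcs. The \emph{single-source bottleneck path problem}
asks, for every vertex $v$ other than a given source $r$, for the
greatest capacity $B(v)$ of a path from $r$ to $v$.

\begin{corollary}
\label{cor:ssbp}
The single-source bottleneck path problem in a digraph with $m$ arcs can
be solved with $O(m\log^* m)$ comparisons of capacities.
\end{corollary}
\begin{proof}
We use the reduction of Gorbachev \cite{Gorbachev}, with the directions
and the players reversed. Delete the vertices not reachable from $r$.
Only the order of the capacities matters, so we may regard them as
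positive. Make $r$ a terminal whose payoff exceeds all capacities. At
any other vertex $v$, Max selects an arc $(w,v)$. Min then either moves
to $w$ or ends the game with the capacity of that arc as payoff. This
game has $O(m)$ arcs.

From $v$, Max secures $B(v)$ by following an optimal simple path
backwards. If Min stops at the first arc of capacity at most $B(v)$, the
play cannot reach $r$, and she pays at most $B(v)$. Hence
$\Val(v)=B(v)$, and Theorem~\ref{thm:main} applies.
\qed\end{proof}

\begin{thebibliography}{99}
\bibitem{AKS}
M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi.
Sorting in $c\log n$ parallel steps.
\emph{Combinatorica}, 3(1):1--19, 1983.

\bibitem{AHMS}
D.~Andersson, K.~A. Hansen, P.~B. Miltersen and T.~B. S\o{}rensen.
Simple recursive games. arXiv preprint, November 2007.
Journal version: Deterministic graphical games revisited.
\emph{Journal of Logic and Computation}, 22(2):165--178, 2012.

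\bibitem{Blum}
A.~Blum.
Empirical support for Winnow and Weighted-Majority algorithms: results
on a calendar scheduling domain.
\emph{Machine Learning}, 26(1):5--23, 1997.

\bibitem{CKTZZ}
S.~Chechik, H.~Kaplan, M.~Thorup, O.~Zamir and U.~Zwick.
Bottleneck paths and trees and deterministic graphical games.
In \emph{Proc.\ STACS 2016}, LIPIcs 47, pages 27:1--27:13, 2016.

\bibitem{DLWX}
R.~Duan, K.~Lyu, H.~Wu and Y.~Xie.
Single-source bottleneck path algorithm faster than sorting for sparse
graphs. arXiv:1808.10658, 2018.

\bibitem{Frederickson}
G.~N. Frederickson.
Data structures for on-line updating of minimum spanning trees, with
applications.
\emph{SIAM Journal on Computing}, 14(4):781--798, 1985.

\bibitem{Fredman}
M.~L. Fredman.
How good is the information theory bound in sorting?
\emph{Theoretical Computer Science}, 1(4):355--361, 1976.

\bibitem{FSSW}
Y.~Freund, R.~E. Schapire, Y.~Singer and M.~K. Warmuth.
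Using and combining predictors that specialize.
In \emph{Proc.\ STOC 1997}, pages 334--343, 1997.

\bibitem{GT}
H.~N. Gabow and R.~E. Tarjan.
Algorithms for two bottleneck optimization problems.
\emph{Journal of Algorithms}, 9(3):411--417, 1988.

\bibitem{Gorbachev}
E.~Gorbachev.
Bottleneck paths reduce to deterministic graphical games and a
counterexample to a claimed linear-time algorithm.
arXiv:2608.04279, 2026.

\bibitem{KK}
E.~Kaufmann and W.~M. Koolen.
Monte-Carlo tree search by best arm identification.
arXiv:1706.02986, 2017.

\bibitem{Washburn}
A.~Washburn.
Deterministic graphical games.
\emph{Journal of Mathematical Analysis and Applications},
153(1):84--96, 1990.
\end{thebibliography}
\end{document}
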